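# Decision Trees: A Justification of the Gain Ratio for Linear Threshold Functions under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiat and Pechyony proved that, under the uniform distribution, impurity-based algorithms build a smallest decision tree for every boolean linear threshold function. They asked about other distributions. We treat arbitrary product distributions and find that the outcome depends on how the purity gain is normalized.

The plain gain fails. With exact gains for the Gini index, the entropy or the Kearns–Mansour index, it may need $2^{\Omega(n^{1/4})}$ leaves to reach error $0.49$ on a threshold function that a tree with $n$ leaves approximates within $o(1)$.

Quinlan's gain ratio succeeds. For every linear threshold function of $n$ independent real attributes, it reaches error $(1+\zeta)\mathrm{opt}_s+\epsilon$ with $(ns/\epsilon)^{O_\zeta(\log(1/\epsilon))}$ leaves, where $\mathrm{opt}_s$ is the error of the best tree with $s$ leaves. Each test must send an inverse-polynomial fraction of the inputs to each son. With boolean attributes and exact probabilities this restriction is unnecessary. The exponent is optimal for the gain ratio up to a factor $O(\log\log(1/\epsilon))$. The guarantee also holds under classification noise of constant rate, given a number of examples polynomial in the size bound.

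## 1 Introduction

Practical decision tree algorithms grow a tree from the root and choose each test by a local score. CART [7] and ID3 [16] use the purity gain. C4.5 [17] uses the *gain ratio*, which is the purity gain divided by the entropy of the test's outcome. Quinlan introduced this denominator to penalize tests with many outcomes. Theoretical work on binary trees usually drops it and identifies C4.5 with the entropy gain [1, 2, 8, 10].

For uniformly distributed boolean attributes the denominator is a constant. In that setting Fiat and Pechyony [8] showed that the greedy tree of a linear threshold function (LTF) has minimal size. They remarked that this does not extend to general product distributions, and listed other distributions as an open problem. The question matters because attributes are often rare, skewed or continuous. Exact representation is then the wrong benchmark, and one would like to know whether the greedy tree competes with the most accurate tree of a given size.

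We show that for fixed accuracy the gain ratio does so with polynomial overhead, while the purity gain can be exponentially worse. Throughout, the impurity function is the Gini index, the entropy or the index of Kearns and Mansour [10]. Let $\mathrm{opt}_s$ be the infimum of the errors of trees with at most $s$ leaves, with no restriction on height. For $0<\epsilon\le 1/2$ and $0<\zeta\le 1$, put

$$N=(ns/\epsilon)^{K\ln(1/\epsilon)},$$

where $K$ is a fixed polynomial in $1/\zeta$.

The algorithm **DTExactGR** (Fig. 2) maximizes the exact gain ratio. It stops at nodes of probability below $\theta$, and it ignores tests that send less than a fraction $\alpha$ of a node to one son. The algorithm **DTApproxGR** does the same with empirical frequencies. Our main results follow.

**Theorem 1** *There are $\alpha=1/\mathrm{poly}(n,s,1/\epsilon,1/\zeta)$ and $\theta=\theta(n,s,\epsilon,\zeta)$ with the following property. For every LTF and every product distribution on $\mathbb R^n$, **DTExactGR** builds a tree with at most $N$ leaves and error at most $(1+\zeta)\mathrm{opt}_s+\epsilon$. For boolean attributes the same holds with $\alpha=0$.*

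**Theorem 2** *Suppose that the examples come from an LTF and a product distribution on $\mathbb R^n$, and that each label is flipped independently with unknown probability $\eta<1/2$. Given $N^{O(1)}(1-2\eta)^{-8}\ln(2/\delta)$ examples, with probability at least $1-\delta$, **DTApproxGR** with the same $\alpha>0$ and $\theta$ builds a tree with at most $N$ leaves and noise-free error at most $(1+\zeta)\mathrm{opt}_s+\epsilon$.*

These theorems assume nothing about the weights, the margin or the marginal distributions. Taking $\zeta=\epsilon$ gives error $\mathrm{opt}_s+2\epsilon$, with size polynomial in $n$ and $s$ for every fixed $\epsilon$.

A *pruning* of a tree replaces some subtrees by arbitrarily labelled leaves. A lower bound for all prunings therefore covers all stopping rules and all orders of growth.

**Theorem 3** *Consider the fully grown tree that maximizes the exact purity gain. Each of the following occurs, for infinitely many $n$, with some LTF of $n$ independent boolean attributes.*

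1. *$\mathrm{opt}_n=O(n^{-1/4})$, but every pruning with error at most $0.49$ has $2^{\Omega(n^{1/4})}$ leaves.*
2. *$\mathrm{opt}_{n+1}=0$, but every pruning with error at most $0.2$ has $n^{\Omega(\log n)}$ leaves.*

**Theorem 4** *For every sufficiently small $\epsilon$ and infinitely many $n$, there is an LTF of $n$ independent boolean attributes with $\mathrm{opt}_{n+1}=0$ and the following property. Every pruning of the fully grown exact gain ratio tree with error at most $\epsilon$ has $n^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$ leaves.*

Thus the exponent in Theorem 1 is nearly the true one. Fig. 1 collects the results.

| Independent attributes | Purity gain | Gain ratio |
|---|---|---|
| boolean, uniform | minimal exact tree [8] | the same rule |
| boolean, probabilities bounded away from 0 and 1 | polynomial (Corollary 1) | polynomial |
| boolean, arbitrary | may be $2^{\Omega(n^{1/4})}$ for $s=n$ | polynomial |
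| real, arbitrary | may be $2^{\Omega(n^{1/4})}$ for $s=n$ | polynomial, with $\alpha=1/\mathrm{poly}$ |

**Fig. 1.** Size needed for error $\mathrm{opt}_s+\epsilon$ on an LTF, with exact probabilities and fixed small $\epsilon$.

Our positive results concern the gain ratio criterion itself. The C4.5 program adds further heuristics, such as discarding tests of below-average gain and choosing thresholds by gain [17, 18]. We do not analyze those.

### 1.1 Previous Work

Kearns and Mansour [10] showed that impurity-based algorithms are boosting algorithms. Their size bounds are exponential in the inverse squared advantage of the best test. When attributes are rare this advantage can be $1/n$, even for a disjunction. Mansour and McAllester [12] extended the analysis to multiway tests, charging for the logarithm of the number of branches.

Blanc, Lange and Tan [1] refuted the conjecture of [8] that greedy trees are nearly minimal for all unate functions. Brutzkus, Daniely and Malach [6] proved that a variant of ID3 is optimal for conjunctions under product distributions.

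The closest result is in [2]. For unate functions under product distributions on $\mathbb R^n$, the purity gain comes within $\epsilon$ of the best *balanced* tree of size $s$ using $s^{\tilde O(\log s/\epsilon^2)}$ leaves. Theorem 3 shows that balance cannot be dropped there, even for an LTF. For LTFs, Theorem 1 drops it and makes the bound polynomial for fixed $\epsilon$.

A quasi-polynomial bound for unate targets with adversarial noise is given in [4]. Soltani Moakhar et al. [20] analyze splitting by influence under product distributions. Their bound is exponential in the product of the height and the average depth of an exact tree. Splitting by influence per unit cost is studied in [3], where the objective is expected query cost. We know of no published bound that compares the gain ratio tree with an optimal tree.

Several ingredients of our proofs are borrowed.

- The square-root potential is from [10].
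- The orthogonality of linear functions on the leaves of a tree is from O'Donnell and Servedio [15].
- Under the uniform distribution, the correlations of an LTF with no dominant weight are nearly proportional to its weights [13]. Sharp estimates for strongly biased LTFs are in [11]. We obtain an analogue for arbitrary marginals from Cramér's exponential change of measure and Hájek's projection [9].
- Misleading a greedy algorithm with decoy attributes is the method of [1, 2].
- A lower bound on the fraction sent to each son is common in the theory of random forests [14].

### 1.2 Structure of the Paper

Section 2 gives definitions. Section 3 states the main lemma: a strong test exists wherever some small tree beats a constant. Section 4 proves Theorem 1, Section 5 proves Theorem 2, and Section 6 proves Theorems 3 and 4. Section 7 lists open questions. The proof of the main lemma is in Appendix A.

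## 2 Background

The attributes $x_1,\dots,x_n$ are independent real random variables. The target is $f(x)=1$ if $\sum_i a_ix_i>t$, and $f(x)=0$ otherwise. A *test* has the form $x_i>u$ or $x_i\ge u$. The *error* of a tree $T$ is $\mathrm{err}(T)=\Pr[T(x)\ne f(x)]$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

We identify a node $v$ with its *box*, the product of intervals that reaches it. Conditioned on a box, the attributes remain independent. Let $w(v)$ be the probability of $v$, let $p(v)=\Pr[f=1\mid v]$, and let $P(v)=\min\{p(v),1-p(v)\}$ be the probability of the minority class.

For a test at $v$, let $v_1$ be the less probable son, $v_0$ the other son, and $\tau=\Pr[v_1\mid v]\le1/2$. The test is *$\alpha$-admissible* if $\tau>0$ and $\tau\ge\alpha$.

The impurity function $\phi(y)$ is $4y(1-y)$, the binary entropy, or $2\sqrt{y(1-y)}$. The *purity gain*, *split information* and *gain ratio* of a test are

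$$\mathrm{PG}=\phi(p(v))-\tau\phi(p(v_1))-(1-\tau)\phi(p(v_0)),$$

$$\mathrm{SI}(\tau)=\tau\ln\tfrac1\tau+(1-\tau)\ln\tfrac1{1-\tau},\qquad \mathrm{GR}=\mathrm{PG}/\mathrm{SI}(\tau).$$

Note that $\tau\ln(1/\tau)\le \mathrm{SI}(\tau)\le2\tau\ln(1/\tau)$.

> **DTExactGR**$(v,\alpha,\theta)$
> 1. **if** $w(v)<\theta$, or no $\alpha$-admissible test has positive gain, **then** make $v$ a leaf with the majority label.
> 2. **else** place at $v$ an $\alpha$-admissible test of maximal GR, and run **DTExactGR** on both sons.

**Fig. 2.** The **DTExactGR** algorithm. For the upper bounds, any test attaining half the supremum of GR will do.

Let $D_\phi(p,y)=\phi(p)+\phi'(p)(y-p)-\phi(y)$. This function is nonnegative, is convex in $y$, and vanishes at $y=p$. Since $p(v)$ is the weighted average of its sons' values,

$$\mathrm{PG}=\tau D_\phi(p(v),p(v_1))+(1-\tau)D_\phi(p(v),p(v_0)).\tag{1}$$

Classification noise of rate $\eta$ replaces $\phi$ by the symmetric function $\phi_\eta(y)=\phi(\eta+(1-2\eta)y)$. We use the following properties.

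- $|\phi(y)-\phi(y')|\le C|y-y'|^{1/2}$ and $|\phi_\eta''|\ge4(1-2\eta)^2$.
- For $0<P\le1/2$, the function $|\phi_\eta''|$ varies by a factor of at most 6 on $[P/2,3P/2]$.

For the second property, $|\phi''|$ is proportional to $(y(1-y))^{-b}$ with $b\in\{0,1,3/2\}$, and $y(1-y)$ varies by a factor of at most 3 on such an interval. The noise maps the interval into another one of the same form.

We also use three standard facts.

**Fact 1** (Berry–Esseen; see [19].) *Let $S$ have variance $\sigma^2>0$ and be a sum of independent variables, each confined to an interval of length $A$. On every half-line, the law of $S$ differs by at most $A/\sigma$ from the normal law with the same mean and variance. In particular, an interval of length $b$ has probability at most $(b+2A)/\sigma$.*

**Fact 2** ([5], Chapters 2 and 4.)

*(a) If $\Pr[|G|>\rho y]\le Ce^{-cy^2}$ for all $y\ge0$, then every event $B$ satisfies $(\mathbb E[G\mid B]-\mathbb EG)^2\le C'\rho^2\ln(1/\Pr[B])$, where $C'$ depends only on $c$ and $C$.*

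*(b) If $h$ is a probability density with respect to a product measure and $h_i=\mathbb E[h\mid x_i]$, then $\sum_i\mathbb E[h_i\ln h_i]\le\mathbb E[h\ln h]$.*

**Fact 3** (Uniform convergence [21]; boxes have VC dimension $2n$.) *Given $C(n+\ln(1/\delta))/\xi^2$ or more examples, with probability at least $1-\delta$, the frequency of every pair (box, label) is within $\xi$ of its probability.*

## 3 Existence of a Strong Test

Consider a test at a node $v$ with $P=P(v)>0$. Write the probability in $v_1$ of the minority class of $v$ as $(1+d)P$. Its probability in $v_0$ is then $(1-\frac{\tau d}{1-\tau})P$. We call $d$ the *effect* of the test, and we call

$$\Delta=\frac{\min\{d^2,1\}}{\ln(1/\tau)}$$

its *strength*.

**Lemma 1** *There is an absolute constant $c_0>0$ such that the following holds. Let $0<\zeta\le1$, $0<\alpha\le1/2$, $\omega=c_0\zeta^{25}$ and $\rho=\omega/\sqrt{\ln(1/\alpha)}$. Let $v$ be a box with $n\alpha\le\rho P(v)$. If every $\alpha$-admissible test at $v$ has strength at most $\rho^2$, then every tree $T^*$ with at most $1/\alpha$ leaves satisfies*

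$$\Pr[T^*\ne f\mid v]\ge \frac{P(v)}{1+\zeta}.$$

**Proof** See Appendix A.

Two features of this lemma determine our bounds. The strength threshold is of order $1/\ln(1/\alpha)$, which leads to polynomial size; its square would give only quasi-polynomial size. The threshold also does not deteriorate with $P(v)$, which leads to the exponent $\log(1/\epsilon)$.

The proof shows why the split information is the right denominator. If all tests are weak, then conditioning on a tail of probability $\tau$ has relative effect at most $\rho\sqrt{\ln(1/\tau)}$. This says that the log-likelihood ratio of each attribute is subgaussian with parameter $O(\rho)$.

A partition into $s$ boxes explains only $O(\rho^2\ln s)$ of the variance of a sum of such variables. After a change of measure that balances $f$, this sum is close to a multiple of the linear form defining $f$. Hence a small tree learns almost nothing about the linear form, and so almost nothing about $f$.

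## 4 Near-Optimality of the Exact Gain Ratio

We first relate the gain ratio to strength, allowing noisy labels.

**Lemma 2** *Let $P=P(v)>0$ and $\Gamma=P^2|\phi_\eta''(P)|$. Every test at $v$ has $\mathrm{GR}\ge c\Gamma\Delta$. If $|d|\le1/2$, then also $\mathrm{GR}\le C\Gamma\Delta$.*

**Proof** By symmetry we may apply (1) to the minority class. For $|d|\le1/2$, Taylor's theorem places $D_{\phi_\eta}(P,(1+d)P)$ between $c\Gamma d^2$ and $C\Gamma d^2$. This quantity increases with $|d|$ on each side of zero, so $\mathrm{PG}\ge c\Gamma\tau\min\{d^2,1\}$ for every $d$.

The relative change $d'=-\tau d/(1-\tau)$ in the other son satisfies $|d'|\le|d|$ and $(1-\tau)d'^2\le\tau d^2$. Hence $\mathrm{PG}\le C\Gamma\tau d^2$ when $|d|\le 1/2$. Now divide by $\mathrm{SI}(\tau)$. $\square$

Let $J(y)=\sqrt{y(1-y)}$. For $\kappa>0$, define the potential $\Psi(v)=w(v)^{1-\kappa}J(p(v))$.

**Lemma 3** *There is an absolute constant $C_1\ge2$ such that every test of strength at least $C_1\kappa$ satisfies $\Psi(v_0)+\Psi(v_1)\le\Psi(v)$.*

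**Proof** Put $\ell=\ln(1/\tau)$. The hypothesis gives $\kappa\ell\le1$ and $\kappa\le1$. Therefore

$$\tau^{1-\kappa}\le\tau+2\kappa\tau\ell,\qquad (1-\tau)^{1-\kappa}\le1-\tau+\kappa\tau .$$

The minority class of $v$ has probabilities $y_1=(1+d)P$ and $y_0\le2P$ in the sons. Using $J(y)\le\sqrt y$ and (1) for $J$, we obtain

$$\tau^{1-\kappa}J(y_1)+(1-\tau)^{1-\kappa}J(y_0)\le J(P)-\tau D_J(P,y_1)+C\kappa\tau\ell(1+|d|)\sqrt P .$$

On $[P/2,3P/2]$ we have $|J''|\ge cP^{-3/2}$. Thus $D_J(P,y_1)\ge c\sqrt P\,d^2$ for $|d|\le1/2$. By convexity, $D_J$ grows at least linearly in $|d|$ beyond that range. In all cases,

$$D_J(P,y_1)\ge c\sqrt P\,(1+|d|)\min\{d^2,1\}=c\sqrt P\,(1+|d|)\,\ell\Delta .$$

For large $C_1$ the negative term dominates. $\square$

We now fix the parameters. Let $\omega=c_0\zeta^{25}$ and $0<\gamma\le1$, and put

$$\alpha_0=\Big(\frac{\omega\epsilon}{4ns}\Big)^2,\quad L=\ln\frac1{\alpha_0},\quad\rho=\frac{\omega}{\sqrt L},\quad\kappa=c_1\gamma\rho^2,\quad\theta_0=\Big(\frac\epsilon4\Big)^{1/\kappa},$$

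where $c_1$ is a small absolute constant. Then $s\le1/\alpha_0$. Since $\alpha_0\sqrt L\le\sqrt{\alpha_0}$, we also have $n\alpha_0\le\rho\epsilon/4$.

The algorithms use $\alpha=\alpha_0/2$ and $\theta=\theta_0/2$. As $L\le C\zeta^{-1}\ln(ns/\epsilon)$,

$$\ln\frac1{\alpha\theta}\le \frac{C}{\gamma\zeta^{51}}\ln\frac1\epsilon\,\ln\frac{ns}\epsilon .\tag{2}$$

For Theorems 1 and 2 we take $\gamma=1/2$, so that $1/(\alpha\theta)\le N$ with $K=C\zeta^{-51}$. We have not optimized this power.

Fix a tree $T^*$ with at most $s$ leaves. Call a node $v$ *open* if

$$P(v)>\epsilon/4\quad\text{and}\quad P(v)>(1+\zeta)\Pr[T^*\neq f\mid v].$$

By Lemma 1, every open node has an $\alpha_0$-admissible test of strength greater than $\rho^2$.

**Lemma 4** *Let $T$ be a finite tree. Suppose that each open node with $w(v)\ge\theta_0$ is split by a test whose gain ratio is at least $\gamma$ times that of every $\alpha_0$-admissible test. Suppose also that either these chosen tests are all $\alpha_0^2$-admissible, or the attributes are boolean. Then*

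$$\sum_{\text{leaves }v}w(v)P(v)\le(1+\zeta)\,\mathrm{err}(T^*)+\tfrac34\epsilon .$$

**Proof** Call a test *rare* if $\tau<\alpha_0^2$. Descend from the root, and stop at the first node that is

1. not open,
2. the less probable son of a rare test, or
3. of probability less than $\theta_0$.

Assign each stopping node to the first type that applies. The stopping nodes partition the input space. Splitting never increases $\sum w(v)P(v)$, so it suffices to bound this sum over them.

Type 1 contributes at most $(1+\zeta)\mathrm{err}(T^*)+\epsilon/4$.

Type 2 occurs only with boolean attributes. Reaching such a node requires some attribute to take a value of probability below $\alpha_0^2$. Hence type 2 contributes at most $n\alpha_0^2\le\epsilon/4$.

For type 3, consider a test above the stopping nodes. By Lemma 2 its gain ratio is at least $c\gamma\Gamma\rho^2$. Suppose first that it is not rare. If $|d|\le1/2$, Lemma 2 gives $\Delta\ge c\gamma\rho^2$. If $|d|>1/2$, then $\Delta\ge1/(8L)\ge c\rho^2$. For small $c_1$, Lemma 3 applies in both cases.

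If the test is rare, concavity gives $(1-\tau)J(p(v_0))\le J(p(v))$. Hence $\Psi(v_0)\le\Psi(v)/(1-\alpha_0^2)$. A path contains at most $n$ rare tests, and $(1-\alpha_0^2)^{-n}\le2$.

The total potential of the type 3 nodes is therefore at most $2\Psi(\text{root})\le1$. Each of them satisfies $w(v)P(v)\le\theta_0^\kappa\Psi(v)$. So type 3 contributes at most $\theta_0^\kappa=\epsilon/4$. $\square$

**Proof (of Theorem 1)** An open node has an $\alpha_0$-admissible test of positive gain, and $\alpha\ge\alpha_0^2$. Thus the tree of **DTExactGR** satisfies Lemma 4 for every $T^*$, which gives the error bound. Every leaf has probability at least $\alpha\theta$, so there are at most $N$ leaves.

With boolean attributes and no admissibility restriction, Lemma 4 still applies. There are at most $n$ levels of inner nodes, each with at most $1/\theta$ of them. The number of leaves is at most $n/\theta+1\le N$. $\square$

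**Corollary 1** *Let $f$ be an LTF of independent boolean attributes whose probabilities lie in $[b,1-b]$, where $0<b\le 1/2$. With a suitable stopping probability $\theta$, maximizing the exact purity gain gives error at most $(1+\zeta)\mathrm{opt}_s+\epsilon$ with $N^{O(1/\mathrm{SI}(b))}$ leaves.*

**Proof** The test of maximal gain attains a fraction $\gamma=\mathrm{SI}(b)/\ln2$ of the maximal gain ratio. Apply Lemma 4 and (2) with this $\gamma$. $\square$

## 5 The Approximate Gain Ratio and Noise

In **DTApproxGR**, all probabilities in Fig. 2 are replaced by frequencies among the noisy examples. The algorithm makes no correction for noise.

**Proof (of Theorem 2)** Apply Fact 3 with $\xi=c_2(1-2\eta)^4\alpha^9\theta$, where $c_2$ is a small absolute constant. The stated number of examples suffices. Assume that the conclusion of Fact 3 holds.

Let $v$ be open with $w(v)\ge\theta_0=2\theta$. Its frequency is at least $\theta$. Every $2\alpha$-admissible test at $v$ is empirically $\alpha$-admissible. Every empirically $\alpha$-admissible test is $(\alpha/2)$-admissible, and $\alpha/2\ge\alpha_0^2$.

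For these tests, the conditional probabilities in the definition of GR are estimated within $C\xi/(\alpha\theta)$. The denominators are at least $c\alpha$, and both $\phi$ and SI are Hölder continuous with exponent $1/2$. So the empirical gain ratio differs from the exact ratio for $\phi_\eta$ by at most

$$C\alpha^{-2}\sqrt{\xi/(\alpha\theta)}=C\sqrt{c_2}\,(1-2\eta)^2\alpha^2 .$$

By Lemmata 1 and 2, some $\alpha_0$-admissible test has exact ratio at least

$$c(1-2\eta)^2\epsilon^2\rho^2\ge c(1-2\eta)^2\alpha^2 .$$

For small $c_2$, the estimation error is at most a quarter of this. Hence $v$ is split, and the hypothesis of Lemma 4 holds with $\gamma=1/2$.

Every leaf has frequency at least $\alpha\theta$, so there are at most $1/(\alpha\theta)\le N$ leaves. Noise multiplies the difference between the two class probabilities of a leaf by $1-2\eta$. A wrong empirical majority therefore adds at most $2\xi/(1-2\eta)$ to the error. Over all leaves this is at most $\epsilon/4$. Lemma 4 completes the proof. $\square$

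## 6 Lower Bounds

In this section the attributes are boolean and there is no noise. The *influence* $I$ of an untested attribute at a node is the conditional probability that flipping it changes $f$. An LTF is unate, so $I=|p(v_1)-p(v_0)|$.

For $p\in[1/2,3/4]$ and all $y\in[0,1]$, we have $c(y-p)^2\le D_\phi(p,y)\le C(y-p)^2$. By (1),

$$c\tau I^2\le\mathrm{PG}\le C\tau I^2\qquad\text{whenever } p(v)\in[1/2,3/4].\tag{3}$$

**Lemma 5** *Suppose that a tree contains disjoint nodes of total probability at least $W$, each with $w(v)\le u$ and $P(v)\ge\pi$. Then every pruning with $S$ leaves has error at least $\pi(W-Su)$.*

**Proof** The pruning retains at most $S$ of these nodes. It is constant on each of the others. $\square$

### 6.1 An Exponential Bound for the Purity Gain

**Proof (of Theorem 3, part 1)** Let $M$ be large and odd. Take two blocks of $M^4$ attributes each, together with $M$ fair bits, so that $n=2M^4+M$. A block *fires* if one of its attributes equals 1. The attributes within a block are identically distributed. The first block fires with probability $1/2$, and the second with probability $1-1/M$. Each block attribute then has $\tau\le(\ln M)/M^4$.

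Let $f=1$ if the first block fires. Otherwise let $f=0$ if the second block fires. If neither fires, let $f$ be the majority of the fair bits. This is the LTF with weights $(n+1)^2$, $-(n+1)$ and $1$ on the three groups, and threshold $M/2$. The tree that outputs whether the first block fires has at most $n$ leaves and error $1/(4M)$.

Consider a node of depth at most $M/2$ at which only fair bits have been tested. It has $p(v)\in[\frac12,\frac12+\frac1{2M}]$. Suppose that the numbers of observed ones and zeros differ by at most $10\sqrt M$.

By Stirling's formula, an untested fair bit is pivotal for the majority with probability at least $c/\sqrt M$. Its influence on $f$ is then at least $cM^{-3/2}$, and its gain is at least $cM^{-3}$ by (3). A block attribute has gain at most $C(\ln M)/M^4$. So the algorithm tests another fair bit.

By Kolmogorov's maximal inequality, the condition on ones and zeros holds throughout the first $\lfloor M/2\rfloor$ steps with probability at least $0.995$. Apply Lemma 5 with

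$$W=0.995,\qquad u=2^{-\lfloor M/2\rfloor},\qquad \pi=\tfrac12-\tfrac1{2M}.$$

Error at most $0.49$ requires $\Omega(2^{M/2})$ leaves. $\square$

### 6.2 Decision Lists

Take blocks $1,\dots,k$. Block $j$ has $n_j$ attributes, each equal to 1 with probability $\tau_j$. It fires with probability $b_j\le1/2$, so $b_j/n_j\le\tau_j\le2b_j/n_j$. We always take $b_1=b_2=1/2$.

Let $f=j\bmod2$ if $j$ is the first block that fires, and let $f=(k+1)\bmod 2$ if none fires. This decision list has a tree with $n+1$ leaves. It is an LTF, with weight $(-1)^{j+1}(n+1)^{k-j}$ on block $j$ and threshold $\pm1/2$.

A node is in *stage $j$* if the following hold.

- Blocks $1,\dots,j-1$ are untested, and block $j$ has an untested attribute.
- The restricted function is the list formed by blocks $1,\dots,j-1$, the untested part of block $j$, and the default label $(j+1)\bmod2$.

The root is in stage $k$. In stage $j\ge3$ we have $p(v)\in[1/2,3/4]$, and attributes of later blocks have zero gain. An untested attribute of block $j$ has influence at least $\prod_{l\le j}(1-b_l)$. An attribute of block $i\le j$ has influence at most $\prod_{l<i}(1-b_l)$.

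Call a tree *backward* if it tests an attribute of block $j$ at every node in a stage $j\ge3$. The outcome 1 then leads to stage $j-1$. The outcome 0 remains in stage $j$ until the block is exhausted. At that point block $j-1$ agrees with the default label, and the node is in stage $j-2$.

In a backward tree, stage $j$ therefore ends with a 1 with probability $b_j$, whatever happened before it. Call the first nodes in stage 1 or 2 *final*. They partition the input space, and each has $P(v)\ge1/4$.

**Proof (of Theorem 3, part 2)** Let all $b_j=1/2$ and $n_j=B^{2k-j}$, where $B$ is a large integer constant. In stage $j\ge3$, by (3), block $j$ offers gain at least $cB^{-2k}(B/4)^j$. A block $i<j$ offers at most $CB^{-2k}(B/4)^i$. For large $B$ the tree is backward.

Every path passes through at least $(k-2)/2$ stages before its final node. With probability $1-o(1)$, at least $k/5$ of them end with a 1. Since each $\tau_j\le B^{-k}$, the final node then has probability at most $B^{-k^2/5}$.

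By Lemma 5, error at most $0.2$ requires $\Omega(B^{k^2/5})$ leaves. As $k=\Theta(\log n)$, this is $n^{\Omega(\log n)}$. $\square$

**Proof (of Theorem 4)** Let $k$ be the largest integer with $k^{-3k}\ge8\epsilon$. Then $k=\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$, and we may assume that $k$ is large. For $j\ge3$, let $b_j=k^{-3}$ and $n_j=M^{2k-j}$. Let $n_1=n_2=M^{Bk}$, where $B$ is a large integer constant. We let $M\to\infty$ with $k$ fixed.

For an attribute of block $i$ at a node in stage $j\ge3$, equation (1) gives

$$\mathrm{GR}=\frac{D_\phi(p(v),p(v_1))+o(1)}{\ln n_i},\qquad |p(v_1)-p(v)|=I+o(1).$$

For $i=j$ the influence lies in $[(1-k^{-2})/4,\,1/4]$, so the numerator is at least $c$. We compare block $j$ with the three other kinds of block.

- *Blocks 1 and 2.* The numerator is at most $C$, and the denominator is at least $B/2$ times that of block $j$.
- *Blocks $3\le i<j$ with the default label.* An attribute is pivotal only if another untested attribute in blocks $3,\dots,j$ equals 1. Hence $I\le k^{-2}$. The numerator is at most $Ck^{-4}+o(1)$, and the denominator exceeds that of block $j$.
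- *Blocks $3\le i<j$ with the label of block $j$.* The outcome 1 moves $p$ in the same direction as for block $j$, by at most $1/4$, and $p(v_1)$ stays in $[1/2,3/4]$. On this interval $D_\phi(p(v),\cdot)$ is Lipschitz, and it increases with distance on each side of $p(v)$. So the numerator is at most $1+Ck^{-2}+o(1)$ times that of block $j$. The denominator is at least $1+1/(2k)$ times larger.

For large $B$, $k$ and $M$, block $j$ wins every comparison, so the tree is backward.

All of the blocks $3,\dots,k$ fire with probability at least $8\epsilon$. This event leads to final nodes of probability at most $M^{-k(k-2)}$ each. By Lemma 5, error at most $\epsilon$ requires $4\epsilon M^{k(k-2)}$ leaves. Since $n\le3M^{Bk}$, this is $n^{\Omega(k)}$ for large $M$. $\square$

In the last construction every attribute has $\tau\ge\epsilon/n$. So the restriction to $\alpha$-admissible tests in Theorem 1 does not change the tree.

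## 7 Directions for Future Research

1. **The C4.5 program.** Does Theorem 1 survive the additional heuristics of [17, 18]? Is the admissibility restriction needed for real attributes?
2. **The exact exponent.** Theorems 1 and 4 differ by a factor $\log\log(1/\epsilon)$ in the exponent. The dependence on $\zeta$ can probably be much improved.
3. **Other targets.** It would be interesting to compare the gain ratio tree with $\mathrm{opt}_s$ for logistic labels, for unate intersections of LTFs, and for read-once DNF under arbitrary product distributions.

## A Proof of Lemma 1

### A.1 Sums with Small Steps Have No Holes

The interval in the next lemma is too short for Fact 1 to give a lower bound.

**Lemma A1** *Let $S=\sum_iS_i$ have variance $\sigma^2$, where the $S_i$ are independent and each is confined to an interval of length $A>0$. Let $W$ be a half-open interval of length $A$. If $S$ lies on each side of $W$ with probability at least $1/3$, then $\Pr[S\in W]\ge c\min\{1,A/\sigma\}$.*

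**Proof** Let $\psi$ be the continuous function that equals $0$ below $W$, equals $A$ above $W$, and has slope 1 on $W$. Let $m$ be the midpoint of $W$, and let $\tilde S=\sum_i\tilde S_i$ be an independent copy of $S$.

Whatever the value of $S$, with probability at least $1/3$ the copy lies outside $W$ on the opposite side of $m$. Hence

$$\mathrm{Cov}(\psi(S),S)=\tfrac12\mathbb E\big[(\psi(S)-\psi(\tilde S))(S-\tilde S)\big]\ge\tfrac A{12}\big(\mathbb E|S-m|+\tfrac A2\big)\ge cA\sigma .$$

The last step is clear if $\sigma\le A$. Otherwise $\mathbb E(S-\tilde S)^4\le14\sigma^4$, and Hölder's inequality gives $2\mathbb E|S-m|\ge\mathbb E|S-\tilde S|\ge c\sigma$.

For an upper bound, put $S^{(i)}=S-S_i+\tilde S_i$. Then

$$\mathrm{Cov}(\psi(S),S)=\tfrac12\sum_i\mathbb E\big[(\psi(S)-\psi(S^{(i)}))(S_i-\tilde S_i)\big].$$

The product inside the expectation is at most $(S_i-\tilde S_i)^2$. It vanishes unless $S$ or $S^{(i)}$ lies in $W$, because points on opposite sides of $W$ differ by more than $A$. By symmetry, the covariance is at most $\mathbb E[V\mathbf 1_{S\in W}]$, where $V=\sum_i(S_i-\tilde S_i)^2$.

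We have $\mathbb EV=2\sigma^2$ and $\mathrm{Var}\,V\le2A^2\sigma^2$. With $\pi=\Pr[S\in W]$, Cauchy–Schwarz gives

$$cA\sigma\le2\sigma^2\pi+A\sigma\sqrt{2\pi}.$$

One of the two terms on the right is at least half the left side, and the lemma follows. $\square$

### A.2 The Main Argument

Let $\mu$ be the product distribution conditioned on $v$, and let $P=P(v)$. After a common change of sign if necessary, the minority class is the event $\sum_iY_i\in U$. Here $Y_i=\pm a_ix_i$, and $U$ is $(t,\infty)$ or $[t,\infty)$.

We take $\omega$ below a sufficiently small absolute constant, and note that $\rho\le2\omega$. The hypothesis implies that every $\alpha$-admissible test has $|d|\le\rho\sqrt{\ln(1/\tau)}$. We will prove that $T^*$ has error at least $(1-C\omega^{1/25})P$ under $\mu$. For small $c_0$ this is at least $P/(1+\zeta)$.

**Step 1: The log-likelihood ratios are subgaussian.** Let $\tau_i^+(y)=\mu[Y_i\ge y]$ and $\tau_i^-(y)=\mu[Y_i\le y]$. Define

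$$l_i=\min\{y:\tau_i^-(y)\ge\alpha\},\qquad u_i=\max\{y:\tau_i^+(y)\ge\alpha\}.$$

Then $l_i\le u_i$. Let $X_i$ be $Y_i$ clipped to $[l_i,u_i]$. Put $X=\sum_iX_i$, $g=\mathbf 1_{X\in U}$ and $P'=\mu[g=1]$.

Some summand is clipped with probability at most $2n\alpha\le2\rho P$. So $|P'-P|\le2\rho P$. It suffices to show that every labelling of the leaves of $T^*$ differs from $g$ with probability at least $(1-C\omega^{1/25})P'$.

For $y\in[l_i,u_i]$, define the nondecreasing functions

$$R_i(y)=\frac{\mu[\,y+\sum_{j\ne i}Y_j\in U\,]}{P},\qquad r_i(y)=\frac{\mu[\,y+\sum_{j\ne i}X_j\in U\,]}{P'} .$$

By monotonicity, $PR_i(y)$ lies between the conditional probabilities of the minority class given $Y_i\le y$ and given $Y_i\ge y$. Let $E$ be either of these two events, so that $\mu(E)\ge\alpha$. We bound the relative change in the minority probability caused by conditioning on $E$.

- If $\mu(E)\le1/2$, it is at most $\rho\sqrt{\ln(1/\mu(E))}$.
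- If $\tau=1-\mu(E)$ lies in $[\alpha,1/2)$, it is at most $2\tau\rho\sqrt{\ln(1/\tau)}\le\rho$.
- If $1-\mu(E)<\alpha$, it is at most $\alpha/P\le\rho$.

Put $\tau_i(y)=\min\{\tau_i^+(y),\tau_i^-(y)\}\ge\alpha$. The three cases give $|R_i(y)-1|\le\rho\sqrt{1+\ln(1/\tau_i(y))}$. Since $|P'r_i-PR_i|\le2\rho P$, we obtain

$$|\ln r_i(y)|\le C\rho\sqrt{1+\ln(1/\tau_i(y))}\le C\omega\qquad(l_i\le y\le u_i).\tag{4}$$

Suppose that $\tau_i^+(X_i)\le b<1/2$. Then $X_i>l_i$, so $X_i\le Y_i$ and $\tau_i^+(Y_i)\le b$. The last event has probability at most $b$. The same reasoning applies to $\tau_i^-$, and hence $\mu[\tau_i(X_i)\le b]\le2b$ for all $b\ge 0$. By (4), the variables $G_i=\ln r_i(X_i)$ satisfy

$$\mu[\,|G_i|>\rho y\,]\le Ce^{-cy^2}\qquad(y\ge0).\tag{5}$$

**Step 2: A change of measure under which the summands are small.** For $\lambda\ge0$, let $Q$ be the product measure whose density with respect to $\mu$ is proportional to $e^{\lambda X}$. The probability $Q[g=1]$ is continuous in $\lambda$ and tends to 1.

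Take the smallest $\lambda\ge0$ with $Q[g=1]\ge1/2$. Since $P'\le 1/2+\rho$, we have $Q[g=1]\in[1/2,1/2+\rho]$. From now on, expectations, variances and $L^2$ norms refer to $Q$.

Let $A=\max_i(u_i-l_i)$, and suppose that the maximum is attained at $i=1$. It is positive because $g$ is not constant. Let $S=X-X_1$, with standard deviation $\sigma'$. Put

$$W_+=U-l_1,\qquad W=(U-u_1)\setminus W_+.$$

Then $W$ is a half-open interval of length $A$, and $W_+$ is the half-line above it. By (4),

$$\frac{\mu[S\in W]}{\mu[S\in W_+]}=\frac{r_1(u_1)}{r_1(l_1)}-1\le C\omega.\tag{6}$$

Passing to $Q$ reweights the law of $S$ by the nondecreasing factor $e^{\lambda S}$. This cannot increase the ratio in (6), so $Q[S\in W]\le C\omega$.

We have $g=1$ when $S$ is above $W$, and $g=0$ when $S$ is below $W$. Hence both sides have $Q$-probability at least $1/3$. Lemma A1 now gives

$$cA/\sigma'\le Q[S\in W]\le C\omega .$$

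Suppose that $\lambda>0$. Divide $W_+$ into consecutive intervals of length $A$, numbered $j=0,1,\dots$. By Fact 1, each has $Q$-probability at most $3A/\sigma'$. Up to a common factor, the density of the $\mu$-law of $S$ with respect to its $Q$-law is at least 1 on $W$ and at most $e^{-\lambda Aj}$ on interval $j$. Therefore

$$\frac{\mu[S\in W_+]}{\mu[S\in W]}\le\frac{C}{1-e^{-\lambda A}} .$$

Together with (6), this gives $\lambda A\le C\omega$. The same bound is trivial if $\lambda=0$.

Shift the $X_i$ and rescale them by a common factor so that $\mathbb EX_i=0$ and $\mathrm{Var}\,X=1$, adjusting $t$, $U$, $A$ and $\lambda$ accordingly. The random variables $G_i$ are unchanged. Put $k=1+\lambda$. Since now $\sigma'\le1$, we have

$$kA\le C\omega,\qquad |t|\le C\omega.\tag{7}$$

The second bound follows from Fact 1 and $|Q[g=1]-1/2|\le\rho$.

Each marginal density $dQ_i/d\mu_i$ lies between $e^{-\lambda A}$ and $e^{\lambda A}$. So (5) also holds under $Q$, with a different constant.

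**Step 3: The sum $G=\sum_iG_i$ is nearly an affine function of $X$.** Let $\nu$ be $\mu$ conditioned on $g=1$. Its density with respect to $Q$ is

$$h=\frac{g\,e^{-\lambda(X-t)}}{Z},\qquad Z=\mathbb E\big[g\,e^{-\lambda(X-t)}\big].$$

By Fact 1 and (7),

$$Z\ge e^{-1}Q[t<X\le t+1/k]\ge c/k.$$

Thus $0\le h\le Ck$.

The marginal density $d\nu_i/d\mu_i$ equals $e^{G_i}$. So $h_i=\mathbb E[h\mid x_i]$ equals $e^{G_i}\,d\mu_i/dQ_i$. Consequently

$$G_i=\lambda X_i+\ln h_i+\text{const},\qquad|\ln h_i|\le C\omega.\tag{8}$$

Let $\Pi F=\sum_i(\mathbb E[F\mid x_i]-\mathbb EF)$. This is Hájek's projection, and it is orthogonal in $L^2(Q)$. Put $H=\Pi h=\sum_i(h_i-1)$. On $(0,2]$ we have $y\ln y-y+1\ge(y-1)^2/4$. By Fact 2(b),

$$\|H\|^2\le4\,\mathbb E[h\ln h]\le4\ln(Ck)\le Ck^{1/4}.\tag{9}$$

Let $\beta=\mathbb E[HX]=\mathbb E[hX]$. Then $\beta X$ is the multiple of $X$ nearest to $H$, and $\beta$ is the mean of $X$ under $\nu$.

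The measure $\nu$ is supported on $X\ge t$. For a small constant $c$, Fact 1 and (7) give

$$\nu[X\le t+c/k]\le Ck(c/k+2A)\le1/2.$$

Hence $\beta\ge t+c/(2k)$. Since $k=1+\lambda$ and $|t|\le C\omega$, it follows that

$$\lambda+\beta\ge ck.\tag{10}$$

Next we smooth $h$. Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $b=\omega^{2/5}$ and

$$\tilde h(y)=\chi\big(k(y-t)/b\big)\,e^{-\lambda(y-t)}/Z .$$

Then $0\le\tilde h\le Ck$ and $|\tilde h''|\le Ck^3/b^2$. Moreover $\tilde h(X)=h$ unless $X\in[t,t+b/k]$. By Fact 1 and (7), $\|h-\tilde h(X)\|\le Ck\sqrt b$.

Let $\beta'=\mathbb E\tilde h'(X)$. On the interval containing $X_i$, the function $y\mapsto\mathbb E\tilde h(X-X_i+y)$ has derivative within $A\sup|\tilde h''|$ of $\beta'$. Hence

$$\mathrm{Var}\big(\mathbb E[\tilde h(X)\mid x_i]-\beta'X_i\big)\le(A\sup|\tilde h''|)^2\,\mathrm{Var}\,X_i.$$

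Summing over $i$ and using (7), we get $\|\Pi\tilde h(X)-\beta'X\|\le C\omega k^2/b^2$. Since $\Pi$ is a contraction,

$$\|H-\beta X\|\le\|H-\beta'X\|\le Ck\sqrt b+C\omega k^2/b^2\le Ck^2\omega^{1/5}.$$

Also $\|H-\beta X\|\le\|H\|$. A weighted geometric mean of (9) and the last display gives

$$\|H-\beta X\|^2\le C\big(k^{1/4}\big)^{4/5}\big(k^4\omega^{2/5}\big)^{1/5}=Ck\,\omega^{2/25}.$$

By (8), the function $\ln y-y$ is $C\omega$-Lipschitz on the range of each $h_i$. So $\mathrm{Var}\sum_i(\ln h_i-h_i)\le C\omega^2\|H\|^2$. Combining this with (8), (9) and the last display, we obtain

$$\big\|(G-\mathbb EG)-(\lambda+\beta)X\big\|^2\le Ck\,\omega^{2/25}.\tag{11}$$

**Step 4: The tree learns little about $X$.** The leaves of $T^*$ partition $v$ into at most $1/\alpha$ boxes. Let $B=\prod_iB_i$ be the box containing $x$.

Consider centered functions $F_i(x_i)$. The attributes are independent given $B$, so for $i\ne j$,

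$$\mathbb E\big[\mathbb E[F_i\mid B]\,\mathbb E[F_j\mid B]\big]=\mathbb E[F_iF_j]=0 .$$

Therefore

$$\Big\|\mathbb E\Big[\sum_iF_i\,\Big|\,B\Big]\Big\|^2=\sum_i\big\|\mathbb E[F_i\mid B]\big\|^2.\tag{12}$$

Take $F_i=G_i-\mathbb EG_i$. By (5) under $Q$ and Fact 2(a), every box satisfies

$$\sum_i\mathbb E[F_i\mid B]^2\le C\rho^2\sum_i\ln\frac1{Q_i(B_i)}=C\rho^2\ln\frac1{Q(B)} .$$

The mean of $\ln(1/Q(B))$ is the entropy of the partition, which is at most $\ln(1/\alpha)$. Thus $\|\mathbb E[G-\mathbb EG\mid B]\|^2\le C\omega^2$. Conditional expectation is a contraction, so (10) and (11) give

$$q:=\|\mathbb E[X\mid B]\|^2\le C\omega^{2/25}/k.\tag{13}$$

Let $m_B$ and $\sigma_B^2$ be the conditional mean and variance of $X$. Then

$$\sigma_B^2=\mathbb E\Big[\sum_iX_i^2\,\Big|\,B\Big]-\sum_i\mathbb E[X_i\mid B]^2 .$$

The first term has mean 1 and variance at most $A^2$. The second is nonnegative and has mean $q$, by (12). Chebyshev's and Markov's inequalities give

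$$Q[\sigma_B<1/2]\le4A^2+4q\le C\omega^{2/25}/k.\tag{14}$$

**Step 5: Return to the original measure.** Under $\mu$, the best labelling of the boxes predicts $g$ with error $P'-\mathrm{adv}$, where

$$\mathrm{adv}=\sum_B\max\big\{0,\ \mu[B,\,g=1]-\mu[B,\,g=0]\big\}.$$

Let $\psi(y)=e^{-\lambda|y-t|}$ for $y\in U$, and $\psi(y)=-e^{-\lambda|y-t|}$ otherwise. We have $d\mu/dQ=(P'/Z)e^{-\lambda(X-t)}$. When $g=1$, the factor $e^{-\lambda(X-t)}$ equals $|\psi(X)|$. When $g=0$, it is at least $|\psi(X)|$. Therefore

$$\mathrm{adv}\le\frac{P'}Z\,\mathbb E\big|\mathbb E[\psi(X)\mid B]\big|.\tag{15}$$

Consider a box with $\sigma_B\ge1/2$. Let $\varphi_B$ be the normal density with mean $m_B$ and variance $\sigma_B^2$. The function $\psi$ has total variation at most 4. By Fact 1 applied inside the box, $\mathbb E[\psi(X)\mid B]$ is within $8A$ of

$$\int\psi\varphi_B=\int_0^\infty e^{-\lambda y}\big(\varphi_B(t+y)-\varphi_B(2m_B-t+y)\big)\,dy .$$

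Here we used that $\psi$ is odd about $t$ and $\varphi_B$ is even about $m_B$.

Both the supremum and the integral of $|\varphi_B'|$ are at most $C$. So the absolute value of the last integral is at most

$$C|m_B-t|\min\{1,1/\lambda\}\le C|m_B-t|/k.$$

On the remaining boxes we use $|\psi|\le1$ and (14).

Substitute these bounds in (15). Using $1/Z\le Ck$ and $\mathbb E|m_B|\le\sqrt q$, we get

$$\frac{\mathrm{adv}}{P'}\le Ck\Big(\frac{\omega^{2/25}}k+A+\frac{\sqrt q+|t|}{k}\Big)\le C\omega^{1/25},$$

where the last inequality follows from (7) and (13). This is the bound required in Step 1, and Lemma 1 follows. $\square$
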